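# A Sharp Threshold for the Hybrid Steepest-Descent Method without the Range Condition

Claude

*Autonomous unpublished manuscript*

Sahu, Wong, and Yao (2011) carried Yamada's hybrid steepest-descent method over to reflexive Banach spaces with a uniformly Gâteaux-differentiable norm. Their operator $\mathcal F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive over a convex set $C$. It is subject to two conditions that are not needed in Hilbert space: the inequality $\lambda+\delta>1$ and the range condition $(I-\tau\mathcal F)(C)\subseteq C$. We show that, in this class of spaces, either condition can be deleted, but not both. Without the range condition, the nonexpansive mapping being defined on the whole space with values in $C$, the method converges whenever a geometric constant $\theta_X(\lambda,\delta)$ is less than $1$. If $X$ is isometric to $\ell_2(X)$ and $\theta_X(\lambda,\delta)\ge1$, then no iteration that combines values of the two mappings linearly, with coefficients fixed in advance, solves all such problems, even weakly. For an explicit strictly convex renorming of $\ell_2$, this happens exactly when $\lambda+\delta\le1$. In contrast, the projected gradient method with a sunny nonexpansive retraction and a small step converges linearly for Lipschitzian strongly accretive operators in every smooth Banach space. When the fixed point set is convex, this yields an adaptive method that works on both sides of the threshold.

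## 1. Introduction

Let $X\neq\{0\}$ be a real smooth Banach space with normalized duality mapping $J$, and let $C$ be a nonempty closed convex subset of $X$. An operator $\mathcal F:X\to X$ is *$\delta$-strongly accretive over $C$* if

$$\langle \mathcal Fx-\mathcal Fy,J(x-y)\rangle\ge\delta\|x-y\|^2\quad\forall x,y\in C.\tag{1.1}$$

It is *$\lambda$-strictly pseudocontractive over $C$* if $G=I-\mathcal F$ satisfies

$$\langle Gx-Gy,J(x-y)\rangle\ge\lambda\|Gx-Gy\|^2\quad\forall x,y\in C.\tag{1.2}$$

When both hold, with $\lambda>0$ and $0<\delta<1$, we say that $\mathcal F$ is *of class $(\lambda,\delta)$ over $C$*. The fixed point set of a mapping $T$ is denoted by $F[T]$.

*Problem 1.1.* Given a nonexpansive mapping $T$ with values in $C$ and $F[T]\ne\emptyset$, find $x^*\in F[T]$ such that

$$\langle\mathcal Fx^*,J(v-x^*)\rangle\ge0\quad\forall v\in F[T].\tag{1.3}$$

By (1.1), there is at most one solution. To compute it, Yamada [1] proposed the *hybrid steepest-descent method*

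$$x_1\in C,\qquad x_{n+1}=T(x_n-\alpha_n\mathcal Fx_n).\tag{1.4}$$

In Hilbert space he proved strong convergence, for suitable diminishing steps, when $T$ is defined on the whole space and $\mathcal F$ is Lipschitzian and strongly monotone over the range of $T$. Nothing is required of $\mathcal F$ elsewhere, and the points $x_n-\alpha_n\mathcal Fx_n$ may leave $C$.

Sahu, Wong, and Yao [2, Question 1.2] asked whether (1.4) also converges in Banach spaces. For a single mapping, their answer is the following.

**Theorem 1.2** ([2, Theorem 4.4]). *Let $X$ be reflexive and strictly convex, with a uniformly Gâteaux-differentiable norm. Let $T:C\to C$ be nonexpansive with $F[T]\neq\emptyset$, and let $\mathcal F$ be of class $(\lambda,\delta)$ over $C$. Assume that*

(A) $\lambda+\delta>1$;

(R) $(I-\tau\mathcal F)(C)\subseteq C$ *for all $\tau\in(0,1)$.*

*If the steps satisfy condition (C1) of Section 4, then (1.4) converges strongly to the solution of Problem 1.1.*

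Condition (A) appears in Ceng, Ansari, and Yao [3] and is retained in later work such as [4]. It can be avoided in $q$-uniformly smooth spaces [5]. We know of no earlier result showing that it is ever necessary.

*Question 1.3.* Can (A) and (R) be removed, so that Yamada's theorem is recovered in full? If (1.4) does not allow this, does some more elaborate iteration?

The purpose of this paper is to answer Question 1.3. For reflexive spaces with a uniformly Gâteaux-differentiable norm, we obtain the following.

1. Under (R), condition (A) is superfluous. If $T$ maps $X$ into $C$, then (R) is superfluous under (A), and more generally whenever a constant $\theta_X(\lambda,\delta)$ is less than $1$ (Theorem 4.1).
2. Suppose that $X$ is isometric to $\ell_2(X)$ and $\theta_X(\lambda,\delta)\ge1$. Without (R), there is one affine problem on which (1.4) diverges for all starting points and all steps in $(0,1]$ (Theorem 5.2). Moreover, every scheme that combines values of $T$ and $\mathcal F$ linearly with preassigned coefficients fails on some problem (Theorem 5.5). This is our main result.
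3. For these spaces, $\theta_X(\lambda,\delta)<1$ is therefore an exact criterion. It holds for all $(\lambda,\delta)$ if and only if $X$ is uniformly smooth, and it reduces to (A) if $X$ is not uniformly nonsquare (Theorem 6.1).

The obstruction comes from replacing the projection by a general nonexpansive mapping. For a $\kappa$-Lipschitzian, $\delta$-strongly accretive operator and a sunny nonexpansive retraction $Q$ onto $C$, we prove that $Q(I-\mu\mathcal F)$ is a contraction for $0<\mu\le2\delta/(\kappa^2+\delta^2)$ in every smooth Banach space (Theorem 3.2). Such iterations were studied by Aoyama, Iiduka, and Takahashi [6] under uniform convexity and 2-uniform smoothness. For the unprojected step, Liu [7] proved in arbitrary Banach spaces that the distance to a zero of $\mathcal F$ contracts under the range condition. Davydov et al. [8] obtained contraction estimates on $\mathbb R^n$ with an arbitrary norm.

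Three of our tools have classical origins. The constant $\theta_X$ is a worst-case logarithmic Lipschitz constant; see [9]. Viewing a linear iteration as polynomial approximation of $1/z$ is standard; see [10]. The stopping rule in Section 6 follows the idea of Lepskii's balancing principle [11].

The paper is organized as follows. Section 2 introduces $\theta_X$ and collects known facts. Section 3 treats the projected gradient method, and Section 4 the hybrid method. Section 5 contains the lower bounds. Section 6 gives the exact criterion, examples, and an adaptive algorithm.

## 2. Preliminaries and Notations

### 2.1. Geometry of Banach Spaces

For $v\ne0$, put $j(v)=Jv/\|v\|$. In a smooth space, $J$ is norm-to-weak$^*$ continuous. The norm is uniformly Gâteaux differentiable exactly when, for each $g\in X$, the function $x\mapsto\langle g,Jx\rangle$ is uniformly continuous on bounded sets. We write

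$$\rho_X(t)=\sup_{\|e\|=\|v\|=1}\frac{\|e+tv\|+\|e-tv\|}{2}-1,\qquad \rho_0(X)=\lim_{t\to0^+}\frac{\rho_X(t)}t .$$

The space is *uniformly smooth* if $\rho_0(X)=0$. It fails to be *uniformly nonsquare* if, for every $\varepsilon>0$, there are unit vectors $a,b$ with $\|a\pm b\|\ge2-\varepsilon$. By the triangle inequality, such vectors satisfy

$$(1-\varepsilon)(|s|+|r|)\le\|sa+rb\|\le|s|+|r|\quad\forall s,r\in\mathbb R.\tag{2.1}$$

An $\ell_2$-sum of smooth spaces is smooth, and its duality mapping acts coordinatewise. Reflexivity and strict convexity pass to $\ell_2$-sums. So does uniform Gâteaux differentiability, since it suffices to test finitely supported directions $g$. Every space of the form $X=\ell_2(E)$ is linearly isometric to $\ell_2(X)$.

### 2.2. The Constant $\theta_X(\lambda,\delta)$

Fix $\lambda>0$ and $0<\delta<1$, and put $L=L_{\lambda,\delta}=\sqrt{(1-\delta)/\lambda}$. Thus (A) means $L<1$. Call a pair $(e,g)\in X\times X$ *admissible* if

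$$\|e\|=1,\qquad\lambda\|g\|^2\le\langle g,Je\rangle\le1-\delta.\tag{2.2}$$

Then $\|g\|\le L$. For fixed $e$, the admissible vectors $g$ form a convex set containing $0$. An operator $\mathcal F$ is of class $(\lambda,\delta)$ over $C$ exactly when the pairs

$$e=\frac{x-y}{\|x-y\|},\qquad g=e-\frac{\mathcal Fx-\mathcal Fy}{\|x-y\|}\qquad(x,y\in C,\ x\ne y)\tag{2.3}$$

are admissible. In particular, it is then $(1+L)$-Lipschitzian over $C$. Define

$$\theta_X(\lambda,\delta)=\inf_{t>0}\ \sup\left\{\frac{\|e+tg\|-1}{t}:(e,g)\text{ admissible}\right\}.\tag{2.4}$$

By convexity of the norm, the infimum is the limit as $t\to0^+$.

**Proposition 2.1.** *Let $X$ be smooth and let $\theta=\theta_X(\lambda,\delta)$.*

(a) *If $\theta<1$, there is $\tau\in(0,1)$ such that $I-\tau\mathcal F:C\to X$ is a contraction for every $\mathcal F$ of class $(\lambda,\delta)$ over $C$.*

(b) $\theta\le\min\{L,\ 1-\delta+2L\rho_0(X)\}$.

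(c) *If $\lambda+\delta\le1$, then $\theta\ge1-\delta+\frac12(L-1+\delta)\rho_0(X)$.*

(d) *If $\lambda+\delta\le1$ and $X$ is not uniformly nonsquare, then $\theta=L$.*

*Proof.* (a) Choose $t$ for which the supremum in (2.4) is a number $\theta'<1$, and let $\tau=t/(1+t)$. The pairs (2.3) satisfy

$$\|(1-\tau)e+\tau g\|=(1-\tau)\|e+tg\|\le1-\tau(1-\theta').$$

(b) The first bound follows from $\|g\|\le L$. For the second, combine $\|e+tg\|+\|e-tg\|\le2+2\rho_X(tL)$ with $\|e-tg\|\ge\langle e-tg,Je\rangle\ge1-t(1-\delta)$.

(c) Let $r=(L-1+\delta)/2>0$. For unit vectors $e,v$, put

$$g_\pm=(1-\delta)e\pm r\,(v-\langle v,Je\rangle e).$$

Both pairs $(e,g_\pm)$ are admissible, because $\langle g_\pm,Je\rangle=1-\delta$ and $\|g_\pm\|\le L$. With $b_\pm=1-\delta\mp r\langle v,Je\rangle$, we have, uniformly in $e$ and $v$,

$$\|e+tg_\pm\|=(1+tb_\pm)\|e\pm trv\|+O(t^2)=\|e\pm trv\|+tb_\pm+O(t^2).$$

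Average over the two signs and take the supremum over $e,v$. This gives $\theta\ge1-\delta+r\rho_0(X)$.

(d) For $n\ge2$, choose $a_n,b_n$ as in (2.1) with $\varepsilon=n^{-2}$, and let $e_n$ be the normalization of $a_n+b_n/n$. Then $\|e_n-a_n\|\to0$ and

$$(1-\langle a_n,Je_n\rangle)+\tfrac1n(1-\langle b_n,Je_n\rangle)\le 2n^{-2}.$$

Hence $\langle a_n,Je_n\rangle\to1$ and $\langle b_n,Je_n\rangle\to1$. With $r$ as in (c), put $g_n'=(L-r)a_n-rb_n$. Then $\langle g_n',Je_n\rangle\to1-\delta$ and $\|g'_n\|\to L$. Consequently,

$$c_n:=\min\left\{\frac{1-\delta}{\langle g_n',Je_n\rangle},\ \frac{\langle g_n',Je_n\rangle}{\lambda\|g_n'\|^2}\right\}\longrightarrow1,$$

and $(e_n,c_ng_n')$ is admissible for large $n$. By (2.1), $\|e_n+tc_ng_n'\|\to1+tL$ for each $t>0$. Thus $\theta\ge L$, and (b) gives equality. □

### 2.3. Nonexpansive Mappings and Retractions

*Fact 2.2* ([12, Lemma 13.1]). Let $K$ be a convex subset of a smooth space and $Q$ a retraction of $K$ onto $D\subseteq K$. Then $Q$ is sunny and nonexpansive if and only if $\langle x-Qx,J(v-Qx)\rangle\le0$ for all $x\in K$ and $v\in D$. In that case,

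$$\|Qx-Qy\|^2\le\langle x-y,J(Qx-Qy)\rangle\quad\forall x,y\in K.\tag{2.5}$$

*Fact 2.3.* Let $X$ be reflexive with a uniformly Gâteaux-differentiable norm, $K\subseteq X$ closed and convex, and $T:K\to K$ nonexpansive with $F[T]\ne\emptyset$. For each $u\in K$, the points $z_t=tu+(1-t)Tz_t$ converge strongly as $t\to0^+$ to $Qu$, where $Q$ is the sunny nonexpansive retraction of $K$ onto $F[T]$.

This is Reich's theorem [13]. It is proved in [2, Theorems 3.3 and 3.4] under the additional assumption of either the fixed point property or strict convexity. By [14], every reflexive space has the fixed point property. A reader who prefers not to use that preprint may add strict convexity to Theorems 4.1, 6.1, and 6.5. Our examples are strictly convex, and Sections 3 and 5 do not use Fact 2.3.

*Fact 2.4* ([15, Lemma 2.5]). Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\beta_n)s_n+\beta_n\sigma_n+\gamma_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$, $\limsup\sigma_n\le0$, $\gamma_n\ge0$, and $\sum\gamma_n<\infty$. Then $s_n\to0$.

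## 3. Existence of Solutions and the Projected Gradient Method

In this section $X$ is an arbitrary smooth Banach space, and $\mathcal F$ is $\kappa$-Lipschitzian and $\delta$-strongly accretive over $C$, where $\kappa\ge\delta>0$. Since $C$ is convex, the set

$$Y_0=\{s(a-b):s\ge0,\ a,b\in C\}$$

is a linear subspace. Let $Y$ be its closure. We first show that an increment of $\mathcal F$ can be tested against any direction of $Y$, even when $C$ has empty interior in its closed affine hull.

**Proposition 3.1.** *For $x,y\in C$ and $v\in Y\setminus\{0\}$,*

$$\langle\mathcal Fx-\mathcal Fy,j(v)\rangle\ge\delta\|v\|-\kappa\|x-y-v\|.\tag{3.1}$$

*Proof.* By norm-to-weak$^*$ continuity of $J$, we may assume that $v=s(a-b)$ with $a,b\in C$ and $s>0$. Fix $\varepsilon\in(0,1)$, and take $n$ so large that $r=(1-\varepsilon)/n$ satisfies $rs\le\varepsilon$. Put

$$z_i=(1-\varepsilon)\left(y+\tfrac in(x-y)\right)+\varepsilon b,\qquad0\le i\le n.$$

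Both $z_i$ and $z_i+rv$ belong to $C$, the latter because $b+(rs/\varepsilon)(a-b)\in C$. For $i<n$,

$$\langle\mathcal F(z_i+rv)-\mathcal Fz_i,j(v)\rangle\ge\delta r\|v\|,\qquad\|\mathcal Fz_{i+1}-\mathcal F(z_i+rv)\|\le\kappa r\|x-y-v\|.$$

Summation yields

$$\langle\mathcal Fz_n-\mathcal Fz_0,j(v)\rangle\ge(1-\varepsilon)\left(\delta\|v\|-\kappa\|x-y-v\|\right).$$

As $\varepsilon\to0$, we have $z_0\to y$ and $z_n\to x$, and (3.1) follows. □

Put

$$q(\mu)=\exp(-\delta\mu)+\tfrac12\kappa^2\mu^2.\tag{3.2}$$

Since $\exp(-s)<1-s+s^2/2$ for $s>0$, we have $q(\mu)<1$ whenever $0<\mu\le2\delta/(\kappa^2+\delta^2)$.

**Theorem 3.2.** *Let $X$ be a smooth Banach space, let $\mathcal F$ be $\kappa$-Lipschitzian and $\delta$-strongly accretive over a nonempty closed convex set $C$, and let $\mu>0$.*

(a) *If $\mathcal F(C)\subseteq Y$, in particular if (R) holds, then $I-\mu\mathcal F$ is $q(\mu)$-Lipschitzian on $C$.*

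(b) *If $Q$ is a sunny nonexpansive retraction of $X$ onto $C$, then $Q(I-\mu\mathcal F)$ is $q(\mu)$-Lipschitzian on $C$. For $0<\mu\le2\delta/(\kappa^2+\delta^2)$, its iterates converge linearly to the unique $x^*\in C$ such that $\langle\mathcal Fx^*,J(v-x^*)\rangle\ge0$ for all $v\in C$.*

*Proof.* Fix distinct $x,y\in C$. Put $h=x-y$, $w=\mathcal Fx-\mathcal Fy$, and

$$m(t)=\sup\{\langle h-tw,Jv_0\rangle:v_0\in Y,\ \|v_0\|=1\},\qquad t\ge0.$$

The function $m$ is nonnegative and Lipschitzian, and $m(0)=\|h\|$. The supremum does not change if $Y$ is replaced by $Y_0$.

*Step 1.* For $t>0$ and $\varepsilon>0$, there is $v\in Y$ such that

$$\|v-h\|\le t\|w\|,\qquad\|v\|^2\le\langle h-tw,Jv\rangle,\qquad\|v\|\ge m(t)-\varepsilon.\tag{3.3}$$

Write $z=h-tw$. In case (a), take $v=z$.

In case (b), choose a unit vector $v_0=s(a-b)\in Y_0$ with $\langle z,Jv_0\rangle>m(t)-\varepsilon$. By smoothness, $M-\|Mv_0-z\|\to\langle z,Jv_0\rangle$ as $M\to\infty$. Fix $M>0$ with $M-\|Mv_0-z\|\ge m(t)-\varepsilon$. Let $c=(y+b)/2$. For small $r>0$, the points $c+rh$, $c$, and $c+rMv_0$ belong to $C$ and are therefore fixed by $Q$. Set

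$$v=\frac{Q(c+rz)-c}{r}\in Y_0.$$

Nonexpansiveness, applied to $c+rz$ and $c+rh$, gives the first inequality in (3.3). Inequality (2.5), applied to $c+rz$ and $c$, gives the second. Finally, nonexpansiveness gives $\|Mv_0-v\|\le\|Mv_0-z\|$, which implies the third.

*Step 2.* $m(\mu)\le q(\mu)\|h\|$.

Let $0\le s<t$, and suppose first that $m(t)>0$. For $\varepsilon<m(t)$, the vector $v$ of Step 1 is nonzero. By (3.1) and (3.3),

$$m(s)\ge\langle h-tw,j(v)\rangle+(t-s)\langle w,j(v)\rangle\ge\|v\|+(t-s)\left(\delta\|v\|-\kappa t\|w\|\right).$$

Use $\|v\|\ge m(t)-\varepsilon$ and $\|w\|\le\kappa\|h\|$, and let $\varepsilon\to0$. We obtain

$$m(s)\ge m(t)+(t-s)\left(\delta m(t)-\kappa^2t\|h\|\right).$$

This also holds, trivially, when $m(t)=0$. Hence $m'(t)\le-\delta m(t)+\kappa^2t\|h\|$ almost everywhere, and

$$m(\mu)\le\|h\|\left(\exp(-\delta\mu)+\kappa^2\int_0^\mu t\exp(-\delta(\mu-t))\,dt\right)\le q(\mu)\|h\|.$$

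*Step 3.* Conclusion.

In case (a), $h-\mu w\in Y$, so $\|h-\mu w\|=m(\mu)$. In case (b), the vector $h'=Q(x-\mu\mathcal Fx)-Q(y-\mu\mathcal Fy)$ lies in $Y_0$. If it is nonzero, (2.5) gives $\|h'\|\le\langle h-\mu w,j(h')\rangle\le m(\mu)$. The last assertion follows from the contraction principle, Fact 2.2, and (1.1). □

*Remark 3.3.* In the Euclidean plane $\mathbb C$, let $\mathcal F$ be multiplication by $\delta+i\sqrt{\kappa^2-\delta^2}$. Then $I-\mu\mathcal F$ is a contraction only for $\mu<2\delta/\kappa^2$. The range of steps in Theorem 3.2 is thus optimal up to the factor $1+\delta^2/\kappa^2$, which tends to $1$ as $\kappa/\delta\to\infty$.

## 4. Convergence of the Generalized Hybrid Steepest-Descent Algorithm

To cover the settings of [1] and [2] together, let $K$ be a closed convex set such that

$$C\subseteq K,\qquad(I-\tau\mathcal F)(C)\subseteq K\quad\forall\tau\in(0,1].\tag{4.1}$$

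The case $K=C$ is (R), while $K=X$ places no restriction on $\mathcal F$. Let $T_n:K\to C$ be a *sequence of nearly nonexpansive mappings*, that is, $\|T_nx-T_ny\|\le\|x-y\|+a_n$ with $0\le a_n\to0$. For $B\subseteq K$, put $\mathfrak D_B(T_n,T_m)=\sup_{x\in B}\|T_nx-T_mx\|$. The algorithm of [2] is

$$x_1\in C,\qquad x_{n+1}=T_n(x_n-\alpha_n\mathcal Fx_n),\qquad\alpha_n\in(0,1],\tag{4.2}$$

under the following conditions:

(C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $\sum|\alpha_n-\alpha_{n+1}|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$;

(C2) for each bounded $B\subseteq K$, either $\sum\mathfrak D_B(T_n,T_{n+1})<\infty$ or $\mathfrak D_B(T_n,T_{n+1})/\alpha_{n+1}\to0$;

(C3) $a_n/\alpha_n\to0$.

**Theorem 4.1.** *Let $X$ be reflexive with a uniformly Gâteaux-differentiable norm, and let $\mathcal F$ be of class $(\lambda,\delta)$ over $C$ and satisfy (4.1). Let the sequence of nearly nonexpansive mappings $T_n:K\to C$ converge pointwise to $T$, with $F[T]=\bigcap_nF[T_n]\ne\emptyset$. Assume (C1)–(C3), and assume that*

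$$\theta_X(\lambda,\delta)<1\qquad\text{or}\qquad K=C.$$

*Then Problem 1.1 has a unique solution $x^*$, and the sequence (4.2) converges strongly to $x^*$.*

*Proof.* By Proposition 2.1(a) or Theorem 3.2(a), $I-\tau\mathcal F$ is a contraction on $C$ for some $\tau\in(0,1]$. Taking convex combinations with $I$, we find $c\in(0,1]$ such that $I-\alpha\mathcal F$ is $(1-c\alpha)$-Lipschitzian on $C$ for $0<\alpha\le\tau$. After discarding finitely many terms, we may assume $\alpha_n\le\tau$.

The mapping $T$ is nonexpansive. Let $Q$ be as in Fact 2.3. The contraction $Q(I-\tau\mathcal F):C\to C$ has a fixed point $x^*$, which solves Problem 1.1 by Fact 2.2. Put $y_n=x_n-\alpha_n\mathcal Fx_n$. The remaining steps follow the pattern of [2, 16], and $M$ denotes constants independent of $n$.

*Step 1.* The sequences $\{x_n\}$ and $\{y_n\}$ are bounded.

This follows from (C3) and

$$\|x_{n+1}-x^*\|\le(1-c\alpha_n)\|x_n-x^*\|+\alpha_n\|\mathcal Fx^*\|+a_n.$$

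*Step 2.* $\|y_n-T_ny_n\|\to0$.

With $B=\{y_n:n\in\mathbb N\}$,

$$\|x_{n+1}-x_n\|\le(1-c\alpha_n)\|x_n-x_{n-1}\|+M|\alpha_n-\alpha_{n-1}|+\mathfrak D_B(T_n,T_{n-1})+a_n.$$

Fact 2.4 gives $x_{n+1}-x_n\to0$. Now use $T_ny_n=x_{n+1}$ and $y_n-x_n\to0$.

*Step 3.* $\limsup_n\langle-\mathcal Fx^*,J(y_n-x^*)\rangle\le0$.

Let $u=x^*-\tau\mathcal Fx^*\in K$ and $z_t=tu+(1-t)Tz_t$. Then $z_t\to Qu=x^*$. For fixed $t$, we have $\|Tz_t-y_n\|\le\|z_t-y_n\|+\varepsilon_n$, where

$$\varepsilon_n=\|Tz_t-T_nz_t\|+a_n+\|T_ny_n-y_n\|\longrightarrow0.$$

Pairing $z_t-y_n=t(u-y_n)+(1-t)(Tz_t-y_n)$ with $J(z_t-y_n)$ gives

$$t\langle u-z_t,J(y_n-z_t)\rangle\le\varepsilon_n\|z_t-y_n\|.$$

Thus $\limsup_n\langle u-z_t,J(y_n-z_t)\rangle\le0$. As $t\to0^+$, this pairing tends to $\langle u-x^*,J(y_n-x^*)\rangle$ uniformly in $n$, by uniform Gâteaux differentiability. The claim follows.

*Step 4.* $x_n\to x^*$.

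The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$ yields

$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|y_n-x^*\|^2+Ma_n\\&\le(1-c\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle-\mathcal Fx^*,J(y_n-x^*)\rangle+Ma_n.\end{aligned}$$

Fact 2.4 completes the proof. □

*Remark 4.2.* The equality $F[T]=\bigcap_nF[T_n]$ is not listed in [2, Theorem 4.2], but it is used in the proof there and cannot be omitted. On $C=K=[0,1]$, take $T_1\equiv1$, $T_n=I$ for $n\ge2$, and $\mathcal F=I$. Then $x_n\to0$, although $1$ is the only common fixed point.

## 5. Lower Bounds

Throughout this section, $X$ is smooth and isometric to $\ell_2(X)$, and $\theta:=\theta_X(\lambda,\delta)\ge1$. Accretivity controls an increment only through the exact norming functional $Je$. The next proposition provides almost norming functionals for which this control is lost.

**Proposition 5.1.** *Let $\eta_k=2^{-k-1}$ for $k\ge1$. There are admissible pairs $(e_k,g_k)$ and norm-one functionals $\varphi_k\in X^*$ such that*

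$$\varphi_k(e_k)\ge1-\eta_k,\qquad\varphi_k(g_k)\ge(1-\eta_k)\theta.\tag{5.1}$$

*Proof.* For $0<t<1$, (2.4) gives an admissible pair with $\|e+tg\|\ge1+t(\theta-t)$. Let $\varphi=j(e+tg)$. Since $\varphi(e)\le1$, we have $\varphi(g)\ge\theta-t$. Also $\varphi(e)=\|e+tg\|-t\varphi(g)\ge1-tL$. For each $k$, take $t$ sufficiently small. □

### 5.1. Divergence for All Steps and All Starting Points

**Theorem 5.2.** *Let $X$ be smooth and isometric to $\ell_2(X)$, with $\theta=\theta_X(\lambda,\delta)\ge1$. There are a closed subspace $C$, a linear nonexpansive mapping $T:X\to C$ with $F[T]=\{0\}$, and a continuous affine operator $\mathcal F$ of class $(\lambda,\delta)$ over $C$ with the following property. For every $x_1\in C$ and every sequence $\{\alpha_n\}$ in $(0,1]$, the sequence (1.4) has no strongly convergent subsequence. If $\theta>1$ and $\sum\alpha_n=\infty$, then $\|x_n\|\to\infty$.*

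*Proof.* We work in $\ell_2(X)$ and write its elements as $x=(x^k)_{k\ge1}$. Let $C=\{(s_ke_k)_k:(s_k)\in\ell_2\}$, and define

$$Tx=\left(0,\ \varphi_1(x^1)e_2,\ \varphi_2(x^2)e_3,\ \dots\right),\qquad Ax=\left(\langle x^k,Je_k\rangle(e_k-g_k)\right)_k.\tag{5.2}$$

Put $\mathcal Fx=Ax-(e_1,0,0,\dots)$. Clearly $\|T\|\le1$ and $F[T]=\{0\}$. On $C$, the operator $I-A$ sends $(s_ke_k)_k$ to $(s_kg_k)_k$. Multiplying the inequalities in (2.2) by $s_k^2$ and summing shows that $\mathcal F$ is of class $(\lambda,\delta)$ over $C$.

Write $x_n=(s_{n,k}e_k)_k$. Since $s_{2,1}=0$, we have $s_{3,2}=\alpha_2\varphi_1(e_1)$. For $k\ge2$,

$$s_{n+1,k+1}=s_{n,k}\,\varphi_k\big((1-\alpha_n)e_k+\alpha_ng_k\big).$$

By (5.1), the last factor is at least $(1-\eta_k)(1+(\theta-1)\alpha_n)$. As $\prod_k(1-\eta_k)\ge1/2$, it follows that

$$s_{n+1,n}\ge\frac{\alpha_2}{2}\prod_{i=3}^n\big(1+(\theta-1)\alpha_i\big)\quad\forall n\ge2.\tag{5.3}$$

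A convergent sequence in $\ell_2(X)$ has uniformly small tails, so (5.3) proves both assertions. □

*Remark 5.3.* (a) If $X$ is not uniformly nonsquare, then Yamada's theorem fails for condition numbers arbitrarily close to $1$. Take $a_k,b_k,e_k$ from the proof of Proposition 2.1(d), and put $g_k=e_k-b_k$ and $\varphi_k=j(a_k-b_k)$. Given $\varepsilon\in(0,1)$, pass to a subsequence along which $\langle b_k,Je_k\rangle\ge1-\varepsilon$ and (5.1) holds with $2$ in place of $\theta$. The operator $\mathcal F$ built from (5.2) is then $1$-Lipschitzian and $(1-\varepsilon)$-strongly accretive over $C$. Nevertheless, (5.3) holds with $2$ in place of $\theta$.

(b) The word "sunny" cannot be deleted from Theorem 3.2(b). Suppose $\theta>1$, and use the data of Theorem 5.2. The mapping $Rx=(\|x^k\|e_k)_k$ is a nonexpansive retraction onto the cone $\{(s_ke_k)_k\in C:s_k\ge0\}$. For $\mu\in(0,1]$, the mapping $R(I-\mu A)$ multiplies $s_k$ by $\|(1-\mu)e_k+\mu g_k\|$. By (5.1), this exceeds $1$ for large $k$. Hence there are unbounded orbits, however small $\mu$ is.

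### 5.2. Failure of All Prescribed Schemes

*Definition 5.4.* A *prescribed scheme* consists of real numbers $a_{n,i},b_{n,i},c_{n,i}$, for $1\le i\le n$, and positive integers $k_n$. Given $T,\mathcal F:X\to X$ and a starting point $z_1$, it computes

$$z_{n+1}=\sum_{i=1}^n\left(a_{n,i}z_i+b_{n,i}Tz_i+c_{n,i}\mathcal Fz_i\right)\tag{5.4}$$

and returns the sequence $x_n=z_{k_n}$.

No sign, size, or normalization condition is imposed on the coefficients. The definition includes (1.4) and its Mann, Ishikawa, Halpern, inertial, and extragradient variants with preassigned parameters. It also includes ergodic averaging and inner loops of any preassigned lengths.

**Theorem 5.5.** *Let $X$ be smooth and isometric to $\ell_2(X)$, with $\theta_X(\lambda,\delta)\ge1$. There are a closed subspace $C$ isometric to $\ell_2$, a linear nonexpansive mapping $T:X\to C$, and a bounded linear operator $A:X\to X$ with the following properties.*

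(a) *For each $u\in C$, the operator $\mathcal F_ux=Ax-u$ is of class $(\lambda,\delta)$ over $C$, and Problem 1.1 for $T$ and $\mathcal F_u$ has a unique solution $Su$.*

(b) *For every prescribed scheme and every starting point $z_1$, the set of $u\in C$ for which the returned sequence converges weakly to $Su$ is of the first category in $C$.*

In particular, the coefficients of the scheme may be chosen with full knowledge of $X$, $T$, and $A$.

*Proof.* We build the problem from two kinds of blocks. Convergence on blocks of the first kind forces certain polynomials to approximate $1/(1-\zeta)$. Boundedness on blocks of the second kind forces the same polynomials to stay bounded up to the pole $\zeta=1$.

*Step 1.* Choice of the parameters.

Take $e_k,g_k,\varphi_k$ from Proposition 5.1 and replace $g_k$ by $g_k/\max\{1,\varphi_k(g_k)\}$. The pairs remain admissible, and

$$\tfrac12\le\varphi_k(e_k)\longrightarrow1,\qquad\varphi_k(g_k)\longrightarrow1.\tag{5.5}$$

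After discarding finitely many indices, we have $\varphi_k(g_k)>1-\delta$ for all $k\ge1$. Then $\varphi_k\ne Je_k$ by (2.2), and smoothness gives $\varphi_k(e_k)<1$. We add an index $k=0$ by choosing a unit vector $e_0$ and putting $g_0=0$ and $\varphi_0=Je_0$.

In the complex plane, let

$$\Omega_0=\{c:\lambda|c|^2<\operatorname{Re}c<1-\delta\},\qquad\Omega=\{(1-s)c+s:c\in\Omega_0,\ 0\le s<1\}.$$

The set $\Omega_0$ is nonempty, open, and convex. The set $\Omega$ is open and connected, contains $\Omega_0$, and has $1$ on its boundary. Let $\Gamma$ be a countable dense subset of $\Omega_0$, and let

$$\mathcal B=\{0,1,2,\dots\}\times\Gamma\times(\mathbb Q\cap[0,1)).$$

*Step 2.* Construction of the blocks.

Let $W$ be the real space $X\oplus_2X$. For $\xi\in\mathbb C$ and $v\in X$, write $\xi\cdot v=((\operatorname{Re}\xi)v,(\operatorname{Im}\xi)v)\in W$. Then

$$\|\xi\cdot v\|=|\xi|\,\|v\|,\qquad\langle\xi'\cdot v,J(\xi\cdot e)\rangle=\operatorname{Re}(\xi'\bar\xi)\,\langle v,Je\rangle.\tag{5.6}$$

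For $b=(k,c,s)\in\mathcal B$, define the real-linear mapping $\Phi_b:W\to\mathbb C$ by $\Phi_b(x,y)=\varphi_k(x)+i\varphi_k(y)$. It satisfies $|\Phi_b(w)|\le\|w\|$ and $\Phi_b(\xi\cdot v)=\xi\varphi_k(v)$. Let $C_b=\{\xi\cdot e_k:\xi\in\mathbb C\}$, which is a Euclidean plane. For $w\in W$, put $\xi=\Phi_b(w)/\varphi_k(e_k)$ and

$$T_bw=\Phi_b(w)\cdot e_k,\qquad A_bw=\xi\cdot e_k-(1-s)(c\xi)\cdot e_k-s\,\xi\cdot g_k.$$

Then $\|T_b\|\le1$, and on $C_b$ we have

$$(I-A_b)(\xi\cdot e_k)=(1-s)(c\xi)\cdot e_k+s\,\xi\cdot g_k.$$

For $|\xi|=1$, both $(\xi\cdot e_k,(c\xi)\cdot e_k)$ and $(\xi\cdot e_k,\xi\cdot g_k)$ are admissible pairs in $W$, by (5.6) and the definition of $\Omega_0$. Convexity of the admissible set and homogeneity give

$$\lambda\|(I-A_b)h\|^2\le\langle(I-A_b)h,Jh\rangle\le(1-\delta)\|h\|^2\quad\forall h\in C_b.\tag{5.7}$$

Since $A_bw=A_b(\xi\cdot e_k)$ and $|\xi|\le2\|w\|$, we also have $\|A_b\|\le2(1+L)$. Finally, on all of $W$,

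$$\Phi_bT_b=\varphi_k(e_k)\,\Phi_b,\qquad\Phi_bA_b=(1-\zeta_b)\,\Phi_b,\qquad\zeta_b:=(1-s)c+s\,\frac{\varphi_k(g_k)}{\varphi_k(e_k)}.$$

Therefore every real polynomial $P$ in two noncommuting variables satisfies

$$\Phi_b\big(P(T_b,A_b)w\big)=P\big(\varphi_k(e_k),1-\zeta_b\big)\,\Phi_b(w).\tag{5.8}$$

*Step 3.* Proof of (a).

Identify $X$ with the $\ell_2$-sum of copies of $W$ indexed by $\mathcal B$. Put $C=\bigoplus C_b$, $T=\bigoplus T_b$, and $A=\bigoplus A_b$. Summing (5.7) shows that each $\mathcal F_u$ is of class $(\lambda,\delta)$ over $C$.

Since $\varphi_k(e_k)=1$ only for $k=0$, the set $F[T]$ is the sum of the planes $C_b$ with $k=0$. On such a plane, $A_b$ is multiplication by $1-\zeta_b$, and $\operatorname{Re}(1-\zeta_b)\ge\delta$. Let $S:C\to F[T]$ act as multiplication by $1/(1-\zeta_b)$ on these planes and as zero on the others. It is a bounded linear operator.

The vector $ASu-u$ vanishes in the blocks with $k=0$. For $v\in F[T]$, the functional $J(v-Su)$ vanishes in all other blocks. Hence $Su$ satisfies (1.3), and it is the only solution by (1.1).

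*Step 4.* Reduction to polynomials.

Fix a prescribed scheme and a starting point $z_1$. By induction in (5.4), the sequence returned for $T$ and $\mathcal F_u$ has the form

$$x_n=P_n(T,A)u+\widetilde P_n(T,A)z_1,$$

where $P_n,\widetilde P_n$ are real noncommutative polynomials independent of $u$.

Suppose that the set in (b) is of the second category. A translate of it is contained in the linear subspace

$$V=\{u\in C:P_n(T,A)u\rightharpoonup Su\},$$

so $V$ is of the second category as well. The Banach–Steinhaus theorem gives

$$M:=\sup_n\|P_n(T,A)|_C\|<\infty.$$

It follows that $V$ is closed, and hence $V=C$.

*Step 5.* The contradiction.

Let $p_n(\zeta)=P_n(1,1-\zeta)$. For $b=(k,c,s)$, let $u_b\in C$ have the component $1\cdot e_k$ in block $b$ and zero elsewhere. Applying (5.8) to $u_b$ gives

$$\varphi_k(e_k)\,\big|P_n\big(\varphi_k(e_k),1-\zeta_b\big)\big|\le M.$$

Keep $n,c,s$ fixed and let $k\to\infty$. By (5.5), $|p_n((1-s)c+s)|\le M$. These points are dense in $\Omega$, so

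$$|p_n(\zeta)|\le M\quad\forall\zeta\in\Omega,\ n\in\mathbb N.\tag{5.9}$$

Now take $b=(0,c,0)$. Since $u_b\in V$, (5.8) gives

$$p_n(c)\longrightarrow\frac1{1-c}\quad\forall c\in\Gamma.\tag{5.10}$$

By (5.9) and Montel's theorem, a subsequence of $\{p_n\}$ converges locally uniformly on $\Omega$ to a holomorphic function $p$ with $|p|\le M$. By (5.10) and the identity theorem, $p(\zeta)=1/(1-\zeta)$ throughout $\Omega$. This is impossible, because $1$ is a boundary point of $\Omega$. □

## 6. Applications and Examples

### 6.1. The Exact Criterion

By a *$(\lambda,\delta)$-problem in $X$* we mean Problem 1.1 for a nonempty closed convex set $C$, a nonexpansive mapping $T:X\to C$ with $F[T]\ne\emptyset$, and an operator $\mathcal F:X\to X$ of class $(\lambda,\delta)$ over $C$. Condition (R) is not assumed.

**Theorem 6.1.** *Let $X$ be reflexive, with a uniformly Gâteaux-differentiable norm, and isometric to $\ell_2(X)$. For $\lambda>0$ and $0<\delta<1$, the following are equivalent.*

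(i) $\theta_X(\lambda,\delta)<1$.

(ii) *Under (C1), the method (1.4) converges strongly to the solution of every $(\lambda,\delta)$-problem in $X$, from every starting point in $C$.*

(iii) *Some prescribed scheme converges weakly to the solution of every $(\lambda,\delta)$-problem in $X$, from every starting point in $C$.*

*These conditions hold for all $(\lambda,\delta)$ if and only if $X$ is uniformly smooth. If $X$ is not uniformly nonsquare, they hold if and only if $\lambda+\delta>1$.*

*Proof.* Theorem 4.1 with $K=X$ and $T_n=T$ gives (i)⇒(ii). Taking $\alpha_n=1/(n+1)$ gives (ii)⇒(iii). Theorem 5.5 and Baire's theorem give (iii)⇒(i).

If $\rho_0(X)=0$, then $\theta_X\le1-\delta$ by Proposition 2.1(b). If $\rho_0(X)>0$, then Proposition 2.1(c) shows that $\theta_X(\lambda,\delta)\to\infty$ as $\lambda\to0$ with $\delta$ fixed. The last assertion follows from parts (b) and (d) of that proposition. □

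*Example 6.2.* Let $p_m=1+1/m$, let $E$ be the $\ell_2$-sum of the planes $(\mathbb R^2,\|\cdot\|_{p_m})$ for $m\ge1$, and let $X=\ell_2(E)$. This is $\ell_2$ with a norm lying between the Hilbert norm and $\sqrt2$ times that norm. By Section 2.1, it is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable. It thus satisfies all the assumptions on the space in Theorem 1.2.

The coordinate vectors of the $m$th plane satisfy $\|a\pm b\|=2^{1/p_m}\to2$, so $X$ is not uniformly nonsquare. Consequently, a prescribed scheme solving all $(\lambda,\delta)$-problems in $X$ exists if and only if $\lambda+\delta>1$.

*Example 6.3.* Give the planes of Example 6.2 the norms $(\|\cdot\|_{p_m}^2+\|\cdot\|_2^2)^{1/2}$ instead. The resulting space $X$ is uniformly convex, since its squared norm is the sum of a convex function and the square of an equivalent Hilbert norm. Its norm is still uniformly Gâteaux differentiable. It is not uniformly smooth, because the planar norms converge to a norm with a corner at $(1,0)$. Hence, for each $\delta$ and all sufficiently small $\lambda$, no prescribed scheme solves all $(\lambda,\delta)$-problems in this uniformly convex space.

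### 6.2. An Adaptive Algorithm

We finally show that Theorem 5.5 cannot be extended to all algorithms. It is enough to let the choice of the returned point depend on computed distances.

*Algorithm 6.4.* Let $\mathcal F$ be $\kappa$-Lipschitzian and $\delta$-strongly accretive over $C$. Put $\mu=\delta/(\kappa^2+\delta^2)$ and $q=q(\mu)\in(0,1)$. Define $H_m:X\to C$ by

$$H_1u=Tu,\qquad H_{m+1}u=T\left(\frac{m}{m+1}H_mu+\frac{1}{m+1}u\right).$$

Fix $y_0\in C$. For each $m\ge2$, set $y_{m,0}=y_0$ and compute

$$y_{m,i+1}=H_m(y_{m,i}-\mu\mathcal Fy_{m,i}),\qquad d_{m,i}=\|y_{m,i+1}-y_{m,i}\|\qquad(0\le i<m).$$

Let $k(m)$ be the largest $k\in\{1,\dots,m\}$ such that $d_{m,i}\le q^{i-1}(1+d_{m,1})$ for all $1\le i<k$. Return $x_m=y_{m,k(m)}$.

**Theorem 6.5.** *Let $X$ be reflexive with a uniformly Gâteaux-differentiable norm. Let $T:X\to C$ be nonexpansive with $F[T]$ nonempty and convex, and let $\mathcal F$ be $\kappa$-Lipschitzian and $\delta$-strongly accretive over $C$. Then Problem 1.1 has a unique solution $x^*$, and Algorithm 6.4 converges strongly to $x^*$.*

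*Proof.* Let $Q:X\to F[T]$ be as in Fact 2.3, and put $y_{i+1}=Q(y_i-\mu\mathcal Fy_i)$ for $i\ge0$. Apply Theorem 3.2(b) to the closed convex set $F[T]$. It shows that $x^*$ exists, that $y_i\to x^*$, and that $d_i=\|y_{i+1}-y_i\|$ satisfies $d_i\le q^{i-1}d_1$ for $i\ge1$.

By induction, each $H_m$ is nonexpansive. The sequence $\{H_mu\}$ is (1.4) with $\alpha_m=1/(m+1)$ for the operator $x\mapsto x-u$, which is of class $(1,1/2)$. By Proposition 2.1(b), Theorem 4.1, and Fact 2.2, we have $H_mu\to Qu$. Induction on $i$ now gives $y_{m,i}\to y_i$ and $d_{m,i}\to d_i$ as $m\to\infty$.

Since $d_i<q^{i-1}(1+d_1)$ for every $i\ge1$, it follows that $k(m)\to\infty$. For fixed $k\ge1$ and large $m$, the stopping rule gives

$$\|x_m-y_{m,k}\|\le\frac{q^{k-1}(1+d_{m,1})}{1-q}.$$

Therefore

$$\limsup_{m\to\infty}\|x_m-x^*\|\le\frac{q^{k-1}(1+d_1)}{1-q}+\|y_k-x^*\|.$$

The right-hand side tends to zero as $k\to\infty$. □

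## 7. Concluding Remarks

(I) In the class of spaces considered in [2], each of (A) and (R) is redundant in the presence of the other. Once (R) is dropped, Example 6.2 shows that (A) cannot be weakened, not even to $\lambda+\delta\ge1$.

(II) The constant $L_{\lambda,\delta}$ enters [2, Proposition 3.1] through the triangle inequality. By Proposition 2.1(d) and Theorem 6.1, in the worst spaces it decides whether any prescribed scheme converges.

(III) The fixed point set in Theorem 5.5 is a subspace. In the spaces of Theorem 6.1, Algorithm 6.4 therefore solves every member of a family of affine problems on which each prescribed scheme fails generically.

(IV) The necessity of $\theta_X(\lambda,\delta)<1$ is proved only for spaces isometric to $\ell_2(X)$. We have also not determined the largest range of steps for which Theorem 3.2(b) gives a contraction in all smooth spaces. Its endpoint lies between $2\delta/(\kappa^2+\delta^2)$ and $2\delta/\kappa^2$.

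## References

[1] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.

[2] D. R. Sahu, N. C. Wong, and J. C. Yao, "A generalized hybrid steepest-descent method for variational inequalities in Banach spaces," *Fixed Point Theory and Applications*, vol. 2011, Article ID 754702, 2011.

[3] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces," *Numerical Functional Analysis and Optimization*, vol. 29, pp. 987–1033, 2008.

[4] N. Buong, N. S. Ha, and N. T. T. Thuy, "A new explicit iteration method for a class of variational inequalities," *Numerical Algorithms*, vol. 72, pp. 467–481, 2016.

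[5] C. E. Chidume, C. O. Chidume, and B. Ali, "Approximation of fixed points of nonexpansive mappings and solutions of variational inequalities," *Journal of Inequalities and Applications*, vol. 2008, Article ID 284345, 2008.

[6] K. Aoyama, H. Iiduka, and W. Takahashi, "Weak convergence of an iterative sequence for accretive operators in Banach spaces," *Fixed Point Theory and Applications*, vol. 2006, Article ID 35390, 2006.

[7] L. Liu, "Approximation of fixed points of a strictly pseudocontractive mapping," *Proceedings of the American Mathematical Society*, vol. 125, pp. 1363–1366, 1997.

[8] A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo, "Non-Euclidean monotone operator theory and applications," *Journal of Machine Learning Research*, vol. 25, 2024.

[9] G. Söderlind, "The logarithmic norm. History and modern theory," *BIT Numerical Mathematics*, vol. 46, pp. 631–652, 2006.

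[10] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[11] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, pp. 454–466, 1990.

[12] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[13] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

[14] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces," preprint, github.com/openai/math, September 2026.

[15] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[16] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.
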